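# Low-rank Panel Quantile Regression: A Short Proof of the Distribution Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Wang, Su and Zhang (2022). It provides uniform linear expansions and normal limits for debiased estimators of the slope factors and loadings in a low-rank panel quantile regression. One lemma on quantile regression with a perturbed design covers every step after the nuclear norm fit, and rounding reduces strong mixing to independence. Several high-level assumptions, including restricted strong convexity, are not needed. The printed theorem requires three qualifications, which we justify by examples.

## 1 Introduction

Quantile effects in a panel may differ across individuals and drift over time. Wang, Su and Zhang (2022, henceforth WSZ) allow for both by treating the intercept and each slope as a low-rank matrix. They refine a nuclear norm regularized (NNR) fit through five rounds of row-wise and column-wise quantile regressions (QRs). Their main result, Theorem 3.3, gives the distribution of the resulting factors and loadings. Its proof, the only one we know of, uses two preliminary theorems and 32 lemmas. We ask two questions: how much of this machinery is needed, and under exactly which conditions does the theorem hold?

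For the first question, three observations suffice.

1. Each of the five rounds is a small perturbation of a QR whose design is independent or mixing. A single lemma gives both the rate and the expansion of such a regression.
2. Once rounded to polynomially many values, well-separated pieces of a strongly mixing sequence are nearly independent in total variation. This handles the NNR fit, and also the dependence between an estimated loading and the errors in its own row.
3. The principal components step enters only through an entrywise rate, which follows from a pseudo-inverse identity.

We use five lemmas in all, and no result of WSZ.

For the second question, we drop several assumptions of WSZ and state those that their proof uses tacitly. We also qualify the printed theorem in three ways. Multiple regressors need an orthogonality condition. The variances must be conditional on the factors. The printed order of the remainder for the factors needs $T$ to be somewhat smaller than $N^{3/2}$, although normality does not. Remark 3 gives the exact comparison, and Proposition 3.4 shows that none of the three qualifications can be deleted.

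The argument draws on three strands of work. First, the idea of partialling out the regressors' factors and absorbing the regularization bias into a rotation is due to Chernozhukov, Hansen, Liao and Zhu (2018); WSZ adapted it to quantiles. Our first stage combines the cone argument of Negahban and Wainwright (2011) with contraction, as in Feng (2019) for independent data and Belloni, Chen, Madrid Padilla and Wang (2023) for $\beta$-mixing data.

Second, linearizing a monotone score on a grid is classical; see Bahadur (1966) and Ruppert and Carroll (1980). Kiefer (1967) found the exact order of the remainder for a sample quantile, which suggests one of our examples.

Third, the approximation of strongly mixing variables by independent ones goes back to Bradley (1983). Leave-out arguments for low-rank inference appear in Choi, Kwon and Liao (2024). Chiang and Wu (2026) decouple an observation from distant periods in fixed-effects QR, under a different dependence condition. Liu (2026) treats quantile factor models with dependent errors.

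Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A proves the results using the lemmas in Appendix B.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Euclidean, operator, Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\odot$, and $[n]=\{1,\dots,n\}$. The vector $(g_j)_j$ stacks $g_0,\dots,g_p$. Positive constants $c,C$ may change between lines, and "w.p.a.1" means with probability approaching one. Put $m=N\vee T$ and $\ell=\log m$.

## 2 Model and Estimation

### 2.1 Model

Fix $\tau\in(0,1)$ and $p$. For $i\in[N]$ and $t\in[T]$,
$$Y_{it}=\sum_{j=0}^pX_{j,it}\Theta_{j,it}+\epsilon_{it},\qquad X_{0,it}=1,\qquad \Theta_{j,it}=u_{i,j}'v_{t,j},$$
where $u_{i,j},v_{t,j}\in\mathbb R^{K_j}$ and $T^{-1}\sum_tv_{t,j}v_{t,j}'=I$. For $j\in[p]$,
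$$X_{j,it}=\mu_{j,it}+e_{j,it},\qquad \mu_{j,it}=l_{j,i}'w_{j,t},$$
or $X_j=L_jW_j'+E_j$ in matrix form, with $r_j$ factors. The ranks $K_j,r_j$ are fixed and known. Loadings are deterministic and factors are random.

The vectors $X_{it}$ and $e_{it}$ collect the coordinates $j\in[p]$. Let $u_i=(u_{i,j})_j$, $v_t=(v_{t,j})_j$ and $a_{it}=\tau-1\{\epsilon_{it}\le0\}$. By convention $\mu_{0,it}=\hat\mu_{0,it}=0$ and $e_{0,it}=\hat e_{0,it}=1$.

### 2.2 Estimation Algorithm

Let $\rho_\tau(y)=y(\tau-1\{y\le0\})$. Write $\mathrm{QR}_k(y_k;x_k)$ for any minimizer of $\sum_k\rho_\tau(y_k-x_k'\beta)$, chosen as a measurable function of its inputs. The estimator of WSZ is as follows.

**Step 1: Sample splitting and NNR.** Independently of the data, split $[N]$ at random into $I_1,I_2,I_3$ of sizes $N_a\approx N/3$. Let $\{\tilde\Theta_j\}$ minimize
$$\sum_{i\in I_1}\sum_t\rho_\tau\Big(Y_{it}-\sum_{j=0}^pX_{j,it}B_{j,it}\Big)+\lambda\sum_{j=0}^p\|B_j\|_*\quad\text{over }\max_j\|B_j\|_{\max}\le M.$$
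As in WSZ, $\lambda$ is a sufficiently large constant times $\sqrt N\vee\sqrt{T\log T}$. Let $\tilde v_{t,j}'$ be the rows of $\sqrt T$ times the matrix of the leading $K_j$ right singular vectors of $\tilde\Theta_j$.

**Step 2: Row-wise and column-wise QR.**
$$\dot u_i=\mathrm{QR}_{t}\big(Y_{it};(X_{j,it}\tilde v_{t,j})_j\big),\quad i\in I_2,\tag{2.1}$$
$$\dot v_t=\mathrm{QR}_{i\in I_2}\big(Y_{it};(X_{j,it}\dot u_{i,j})_j\big),\quad t\in[T],\tag{2.2}$$
$$\dot u_i=\mathrm{QR}_{t}\big(Y_{it};(X_{j,it}\dot v_{t,j})_j\big),\quad i\in I_3.\tag{2.3}$$

**Step 3: Debiasing.** For $j\in[p]$, let $\hat\mu_j$ be the best rank-$r_j$ approximation of $X_j$ in Frobenius norm, and let $\hat e_j=X_j-\hat\mu_j$. Then
$$\hat u_i=\mathrm{QR}_{t}\Big(Y_{it}-\sum_j\hat\mu_{j,it}\dot u_{i,j}'\dot v_{t,j};\ (\hat e_{j,it}\dot v_{t,j})_j\Big),\quad i\in I_3,\tag{2.4}$$
$$\hat v_t=\mathrm{QR}_{i\in I_3}\Big(Y_{it}-\sum_j\hat\mu_{j,it}\hat u_{i,j}'\dot v_{t,j};\ (\hat e_{j,it}\hat u_{i,j})_j\Big),\quad t\in[T].\tag{2.5}$$
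These are the estimators $\hat u^{(3,1)}$ and $\hat v^{(3,1)}$ of WSZ.

## 3 Asymptotic Theory

### 3.1 First Stage Estimator

Let $\mathscr D$ be generated by all the factors and the split. Adding $\{e_{it}\}_t$ gives $\mathscr D_{e_i}$, and adding all $e_{it}$ gives $\mathscr D_e$. Let $\mathscr H_a$ be generated by $\mathscr D$ and the $(\epsilon_{it},e_{it})$ with $i\in I_1\cup\dots\cup I_a$. Let $f_{it}(\cdot)$ be the density of $\epsilon_{it}$ given $\mathscr D_e$.

**Assumption 1.**

(i) Given $\mathscr D$, the sequences $\{(\epsilon_{it},e_{it})\}_t$ are independent across $i$.

(ii) $\mathbb E(a_{it}\mid\mathscr D_e)=0$.

(iii) The strong mixing coefficients at lag $z$ of $\{(\epsilon_{it},e_{it})\}_t$ given $\mathscr D$, and of $\{\epsilon_{it}\}_t$ given $\mathscr D_{e_i}$, are at most $M\alpha^z$, where $\alpha<1$.

(iv) Almost surely, $T^{-1}\sum_t\|X_{it}\|^3\le M$, $\mathbb E(\|X_{it}\|^3\mid\mathscr D)\le M$ and $|X_{j,it}|\le\xi_N$, where $\xi_N\ge1$.

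(v) $f_{it}(0)\ge c$ and $\sup_y|f_{it}'(y)|\le M$.

(vi) For some $\vartheta>0$,
$$\frac{\xi_N^4\,\ell\sqrt m}{N\wedge T}\to0,\qquad \frac{(N/T\vee1)^{1/2}}{(N\wedge T)^{1/(4+2\vartheta)}}\,\ell^{\frac{3+\vartheta}{4+2\vartheta}}\,\xi_N^{\frac{5+\vartheta}{2+\vartheta}}\to0.$$

**Assumption 2.** $\|\Theta_j\|_{\max}\le M$, and the $K_j$ leading singular values of $\Theta_j/\sqrt{NT}$ lie in $[c,M]$.

**Assumption 3.** $\mathbb E(e_{it}\mid\mathscr D)=0$, $\mathbb E[f_{it}(0)e_{it}\mid\mathscr D]=0$, and $\Gamma_{it}:=\mathbb E[f_{it}(0)e_{it}e_{it}'\mid\mathscr D]\succeq cI$.

Let $\Theta_j^{(1)}$ consist of the rows of $\Theta_j$ in $I_1$, and define
$$\kappa_T=\ell^2/T,\qquad\kappa_N=\ell/N,\qquad\eta_N=\xi_N\sqrt{\kappa_T+\kappa_N}.$$

**Theorem 3.1.** *Under Assumptions 1–3, for $j=0,\dots,p$:*

*(i) $\|\tilde\Theta_j-\Theta_j^{(1)}\|_F/\sqrt{NT}=O_p(\eta_N)$.*

*(ii) There is an $\mathscr H_1$-measurable orthogonal matrix $O_j$ with $T^{-1}\sum_t\|\tilde v_{t,j}-O_jv_{t,j}\|^2=O_p(\eta_N^2)$. Moreover, $\max_t\|\tilde v_{t,j}\|\le C$ w.p.a.1.*

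**Remark 1.** The proof averages over the regressors as well as the errors. Curvature then comes from Assumption 3, so restricted strong convexity need not be assumed.

### 3.2 Second Stage Estimator

**Theorem 3.2.** *Under Assumptions 1–3, for $j=0,\dots,p$,*
$$\max_{i\in I_2\cup I_3}\|\dot u_{i,j}-O_ju_{i,j}\|+\max_t\|\dot v_{t,j}-O_jv_{t,j}\|=O_p(\eta_N).$$

**Remark 2.** The design in (2.2) depends on the errors of that regression. This needs no separate treatment, because Lemma B.4 allows perturbations with arbitrary dependence.

### 3.3 Third Stage Estimator

**Assumption 4.** (i) The eigenvalues of $L_j'L_j/N$ and $W_j'W_j/T$ lie in $[c,M]$ w.p.a.1. (ii) The diagonal entries $\gamma_{ij}$ of $\Gamma_{it}$ do not depend on $t$. (iii) $\Gamma_{it}$ is diagonal.

As in WSZ, put
$$O_{u,j}=\Big[I+\frac1T\sum_tO_jv_{t,j}(O_jv_{t,j}-\dot v_{t,j})'\Big]O_j,$$
$$\hat V_{u_j,i}=\frac1T\sum_t\mathbb E[f_{it}(0)e_{j,it}^2\mid\mathscr D]\,v_{t,j}v_{t,j}',\qquad\hat V_{v_j,t}=\frac1{N_3}\sum_{i\in I_3}f_{it}(0)e_{j,it}^2u_{i,j}u_{i,j}'.$$
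Thus $\hat V_{u_j,i}=\gamma_{ij}I$. Let $\bar V_j=\mathbb E(\hat V_{v_j,t}\mid\mathscr D)=N_3^{-1}\sum_{i\in I_3}\gamma_{ij}u_{i,j}u_{i,j}'$, and define
$$\Sigma_{u_j,i}=O_j\hat V_{u_j,i}^{-1}\,\mathrm{Var}\Big(T^{-1/2}\sum_te_{j,it}v_{t,j}a_{it}\,\Big|\,\mathscr D\Big)\hat V_{u_j,i}^{-1}O_j',$$
$$\Sigma_{v_j,t}=O_j\bar V_j^{-1}\Big[\frac{\tau(1-\tau)}{N_3}\sum_{i\in I_3}\mathbb E(e_{j,it}^2\mid\mathscr D)u_{i,j}u_{i,j}'\Big]\bar V_j^{-1}O_j'.$$

These variances are random and vary with $(N,T)$. We write $Z\rightsquigarrow\mathcal N(0,\Sigma)$ if $\mathbb E(e^{\mathrm ig'Z}\mid\mathscr H_2)-e^{-g'\Sigma g/2}\to0$ in probability, uniformly over bounded sets of $g$. This gives the usual normal limit when $\Sigma$ has a nonrandom limit. It gives a standard normal limit for $\Sigma^{-1/2}Z$ when $\Sigma\succeq cI$. Finally, let
$$\delta_u=\eta_N^2+\sqrt{\eta_N\kappa_T},\qquad\delta_v=\delta_u+\sqrt{\eta_N\kappa_N}.$$

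**Theorem 3.3.** *Under Assumptions 1–4, the following hold for every $j\in[p]$.*

*(i) For $i\in I_3$,*
$$\hat u_{i,j}-O_{u,j}u_{i,j}=O_j\hat V_{u_j,i}^{-1}\frac1T\sum_te_{j,it}v_{t,j}a_{it}+\mathcal R^j_{i,u},$$
*where $\max_{i\in I_3}\|\mathcal R^j_{i,u}\|=O_p(\delta_u)=o_p((N\vee T)^{-1/2})$. Moreover, $\sqrt T(\hat u_{i,j}-O_{u,j}u_{i,j})\rightsquigarrow\mathcal N(0,\Sigma_{u_j,i})$.*

*(ii) For $t\in[T]$,*
$$\hat v_{t,j}-(O_{u,j}')^{-1}v_{t,j}=O_j\hat V_{v_j,t}^{-1}\frac1{N_3}\sum_{i\in I_3}e_{j,it}u_{i,j}a_{it}+\mathcal R^j_{t,v},$$
*where $\max_t\|\mathcal R^j_{t,v}\|=O_p(\delta_v)=o_p(N^{-1/2})$. Moreover, $\sqrt{N_3}(\hat v_{t,j}-(O_{u,j}')^{-1}v_{t,j})\rightsquigarrow\mathcal N(0,\Sigma_{v_j,t})$. The remainder is uniformly $o_p((N\vee T)^{-1/2})$ if*
$$\xi_N\ell^{3/2}T=o(N^{3/2}).\tag{3.1}$$

**Remark 3.** We compare this with Theorem 3.3 of WSZ.

*Conditions retained.* Assumptions 1, 2 and 4(i), and the middle condition of Assumption 3, are among their hypotheses. Assumption 4(ii) follows from their stationarity condition on $(f_{it}(0),f_{it}(0)e_{j,it})$.

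*Conditions removed.* We need no moments of $\epsilon_{it}$. We also do without their Assumptions 1(vi), 4, 5, 6(ii)–(iv), 7(ii), 8 and 13. The last of these restricts the density of $\epsilon_{it}$ given a weighted sum of scores.

*Conditions made explicit.* Their proof uses three things that their statement leaves tacit:

- the bounded parameter space in Step 1, in their Lemmas B.6 and B.13;
- the centering of $e_{it}$ given all the factors, in their Lemma B.21;
- bounded inverses of the Hessians, which is our condition $\gamma_{ij}\ge c$.

*Qualifications.*

- Assumption 4(iii) is new. It is void for $p=1$, the case for which WSZ write their proof.
- WSZ state the order $o_p((N\vee T)^{-1/2})$ in (ii) without (3.1), and we do not prove that. Condition (3.1) is automatic if $T=O(N)$, or if Assumption 1(vi) also holds with $N$ and $T$ interchanged.
- WSZ use unconditional moments in the variances. Their formulas follow from ours whenever the conditional matrices differ from their means by $o_p(1)$.

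**Proposition 3.4.** *There are designs with bounded regressors and i.i.d. normal errors in which:*

*(i) all of Assumptions 1–4 except 4(iii) hold, and the expansion in Theorem 3.3(i) fails for every choice of the matrices $O_{u,j}$;*

*(ii) Assumptions 1–4 hold, $T=\lceil N^{3/2}\rceil$, and $\max_t|\mathcal R^1_{t,v}|$ is not $o_p(T^{-1/2})$;*

*(iii) Assumptions 1–4 hold, and the unconditional limit of $\sqrt T(\hat u_{i,1}-O_{u,1}u_{i,1})$ is not normal.*

**Remark 4.** Part (ii) shows that the exponent $3/2$ in (3.1) is sharp. We make no such claim for the logarithmic factor. Nor do we claim that these designs satisfy the high-level conditions removed above.

## 4 Conclusion

The distribution theory for low-rank panel QR follows from a cone argument, an entrywise bound for principal components, and five applications of one perturbation lemma. The proof covers any fixed number of regressors and gives explicit remainder rates.

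## Appendix A. Proofs of the Main Results

**Rates.** Write $\xi=\xi_N$, $n_0=N\wedge T$ and $\varkappa=m/T$. Assumption 1(vi) gives, eventually, $m\le n_0^2$ and $\varkappa^{2+\vartheta}\xi^{10+2\vartheta}\le n_0$. Hence $\xi^2\sqrt\varkappa\le n_0^{1/4}$ and $\varkappa\xi\le n_0^{1/(2+\vartheta)}$, so
$$\sqrt m\,\eta_N^2\le\xi^2\ell^2\sqrt{\varkappa/n_0}+\xi^2\ell\sqrt m/n_0\to0,\qquad m\eta_N\kappa_T=\varkappa\ell^2\eta_N\le2\varkappa\xi\ell^3/\sqrt{n_0}\to0.$$
Thus $\delta_u=o(m^{-1/2})$, $\ell^2\eta_N\to0$ and $\delta_v=o(N^{-1/2})$. Also, $m\eta_N\kappa_N$ is at most $\ell^2\eta_N$ if $T\le N\ell$, and at most $2\xi\ell^{3/2}T/N^{3/2}$ otherwise. So (3.1) gives $\delta_v=o(m^{-1/2})$.

**Convention.** Fix any deterministic $\eta\to0$ with $\eta/\eta_N\to\infty$. In Sections A.1–A.3 and Appendix B, $\delta_u$ and $\delta_v$ are computed with $\eta$ in place of $\eta_N$. We write $Z\lesssim b$, or $Z=O(b)$, if w.p.a.1 the bound $\|Z\|\le Cb$ holds *simultaneously for all indices*. Since $\eta/\eta_N$ may diverge arbitrarily slowly, such bounds imply the stated $O_p$ bounds. Note that $\xi\sqrt\kappa\le\eta$ for $\kappa\in\{\kappa_T,\kappa_N\}$, and $\eta\ge m^{-1/2}$.

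**Elementary bounds.** Since $\mu_{j,it}=\mathbb E(X_{j,it}\mid\mathscr D)$ for $j\in[p]$, the $\mu_{j,it}$ are bounded. With $\omega_{it}=1+\|e_{it}\|$,
$$|X_{j,it}|\le C\omega_{it},\qquad\omega_{it}\le C\xi,\qquad\mathbb E(\omega_{it}^3\mid\mathscr D)\le C.$$
Regressing the rows and columns of $\Theta_j$ on the factors and loadings shows, by Assumption 2, that $u_{i,j}$ and $v_{t,j}$ are bounded. Chebyshev's inequality for the random split then gives $N_a^{-1}\sum_{i\in I_a}u_{i,j}u_{i,j}'\succeq cI$ w.p.a.1.

Let $\bar F_{it}$ be the distribution function of $\epsilon_{it}$ given $(\mathscr D,e_{it})$, and let $\bar f_{it}=\mathbb E[f_{it}(0)\mid\mathscr D,e_{it}]$. A density with a bounded derivative is bounded. So $\bar F_{it}$ is $C$-Lipschitz, and
$$|\bar F_{it}(y)-\tau-\bar f_{it}y|\le Cy^2,\qquad c\le\bar f_{it}\le C.\tag{A.1}$$
For $g=(g_0,g_*')'\in\mathbb R^{p+1}$, Assumption 3 gives
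$$\mathbb E\Big[\bar f_{it}\Big(\sum_jg_jX_{j,it}\Big)^2\Big|\mathscr D\Big]=\mathbb E(\bar f_{it}\mid\mathscr D)\Big(g_0+\sum_jg_j\mu_{j,it}\Big)^2+g_*'\Gamma_{it}g_*\ge c\|g\|^2.\tag{A.2}$$
The same lower bound holds with $e_{j,it}$ in place of $X_{j,it}$.

### A.1 Proof of Theorem 3.1

#### Proof of Statement (i)

Expectations here are conditional on $\mathscr D$. For a family $\Delta=\{\Delta_j\}$ of $N_1\times T$ matrices, put $\|\Delta\|^2=\sum_j\|\Delta_j\|_F^2$ and $z_{it}=\sum_jX_{j,it}\Delta_{j,it}$. Knight's (1998) identity reads
$$\rho_\tau(\epsilon_{it}-z)-\rho_\tau(\epsilon_{it})=-za_{it}+\psi(\epsilon_{it},z),\qquad\psi(\epsilon,z)=\int_0^z(1\{\epsilon\le s\}-1\{\epsilon\le0\})\,ds.$$
The function $\psi(\epsilon,\cdot)$ is nonnegative, convex, 1-Lipschitz and zero at zero. Let $G(\Delta)=\sum_{i\in I_1,t}\psi(\epsilon_{it},z_{it})$.

*Step 1: The cone.* Let $\tilde\Delta_j=\tilde\Theta_j-\Theta_j^{(1)}$. Project $\tilde\Delta_j$ on the left and right off the column and row spaces of $\Theta_j^{(1)}$, and call the result $\Delta_j^\perp$. Then $\Delta_j^\parallel=\tilde\Delta_j-\Delta_j^\perp$ has rank at most $2K_j$ and Frobenius norm at most $\|\tilde\Delta_j\|_F$. Also,
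$$\|\tilde\Theta_j\|_*\ge\|\Theta_j^{(1)}\|_*+\|\Delta_j^\perp\|_*-\|\Delta_j^\parallel\|_*.$$
By Lemma B.2, $\|X_j\odot a\|_{op}\le\lambda/2$ w.p.a.1. Optimality therefore gives
$$0\le G(\tilde\Delta)\le\frac\lambda2\sum_j\big(3\|\Delta_j^\parallel\|_*-\|\Delta_j^\perp\|_*\big).$$
Hence $\sum_j\|\tilde\Delta_j\|_*\le C\|\tilde\Delta\|$ and $G(\tilde\Delta)\le C\lambda\|\tilde\Delta\|$. Put $R=\eta\sqrt{NT}$ and
$$\mathcal S=\Big\{\Delta:\ \|\Delta\|=R,\ \sum_j\|\Delta_j\|_*\le CR,\ \max_j\|\Delta_j\|_{\max}\le2M\Big\}.$$
If $\|\tilde\Delta\|\ge R$, then $R\tilde\Delta/\|\tilde\Delta\|$ lies in $\mathcal S$, and by convexity $G\le C\lambda R=o(R^2)$ at this point. It remains to show that $\inf_{\mathcal S}G\ge cR^2$ w.p.a.1.

*Step 2: The mean.* Let $\Delta\in\mathcal S$. The vector $g=(\Delta_{j,it})_j$ is bounded. For $s\in(0,1]$, (A.1) and (A.2) give
$$\mathbb E\psi(\epsilon_{it},z_{it})\ge\mathbb E\psi(\epsilon_{it},sz_{it})\ge cs^2\|g\|^2-Cs^3\|g\|^3.$$
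A small fixed $s$ yields $\mathbb EG(\Delta)\ge cR^2$.

*Step 3: The fluctuation.* Clip $\epsilon_{it}$ to $[-m,m]$ and round it up to a multiple of $m^{-2}$. Round $X_{j,it}$ toward zero on the same grid. This preserves $1\{\epsilon_{it}\le0\}$. As $|z_{it}|\le C\xi<m$, it changes $G$ by at most $C$ on $\mathcal S$.

Split the periods into residue classes modulo $q\le C\ell$. By Lemma B.1(i), the rounded cells of each class are within $m^{-4}$ of being independent, in total variation. Since $G\le Cm^3$, treating them as independent changes the expected supremum for that class by at most $C/m$.

For independent cells, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected supremum of the centered sum by $4\mathbb E\sup_{\mathcal S}|\sum\varsigma_{it}z_{it}|$, where the $\varsigma_{it}$ are independent random signs. An $n_1\times n_2$ matrix with independent centered entries bounded by $\xi$ has expected operator norm at most $C\xi(\sqrt{n_1}+\sqrt{n_2})$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $\varsigma\odot X_j$, use the duality of the operator and nuclear norms, and sum over the classes:
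$$\mathbb E\sup_{\mathcal S}|G-\mathbb EG|\le C+Cq\xi\big(\sqrt N+\sqrt{T/q}\big)R\le C\eta_N\sqrt{NT}\,R=o(R^2).$$
Markov's inequality completes the proof. ∎

#### Proof of Statement (ii)

The $K_j$-th singular value of $\Theta_j^{(1)}$ is at least $c\sqrt{NT}$ w.p.a.1. By (i), the same holds for $\tilde\Theta_j$. Let $\tilde P$ project on the leading $K_j$ right singular vectors of $\tilde\Theta_j$. Since $\tilde\Theta_j\tilde P$ is a best rank-$K_j$ approximation,
$$\|\Theta_j^{(1)}(I-\tilde P)\|_F\le\|\tilde\Theta_j(I-\tilde P)\|_F+\|\tilde\Delta_j\|_F\le2\|\tilde\Delta_j\|_F.$$
So the sines of the principal angles between the two right singular spaces are $O(\eta)$. Take $O_j$ to align their principal vectors. Finally, the $k$-th coordinate of $\tilde v_{t,j}$ is at most $\sqrt T$ times the norm of column $t$ of $\tilde\Theta_j$, divided by the $k$-th singular value. It is therefore bounded. ∎

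### A.2 Proof of Theorem 3.2

From now on, replace $(u_{i,j},v_{t,j})$ by $(O_ju_{i,j},O_jv_{t,j})$. The new vectors are $\mathscr H_1$-measurable, and the assertions become the same assertions with $O_j=I$.

We apply Lemma B.4 three times with $z_k=0$, taking $\beta$ to be the coefficient minus its true value. In every application, here and in Section A.3, the condition $J\succeq cI$ follows from (A.2). Indeed, the matrices $T^{-1}\sum_t\tilde v_{t,j}\tilde v_{t,j}'$, $T^{-1}\sum_tv_{t,j}v_{t,j}'$ and $N_a^{-1}\sum_{i\in I_a}u_{i,j}u_{i,j}'$ are all bounded below.

For (2.1), take $\delta=0$ and
$$\hat x_t=x_t=(X_{j,it}\tilde v_{t,j})_j,\qquad\hat b_t=b_t=\sum_jX_{j,it}u_{i,j}'(\tilde v_{t,j}-v_{t,j}).$$
Theorem 3.1(ii) verifies the hypotheses, so $\dot u_i-u_i\lesssim\eta$ on $I_2$.

For (2.2), take $\delta=\eta$, $b_i=0$ and
$$x_i=(X_{j,it}u_{i,j})_j,\qquad\hat x_i=(X_{j,it}\dot u_{i,j})_j,\qquad\hat b_i=(\hat x_i-x_i)'v_t.$$
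This gives $\dot v_t-v_t\lesssim\eta$.

For (2.3), take $\delta=0$, $x_t=(X_{j,it}v_{t,j})_j$, $\hat x_t=(X_{j,it}\dot v_{t,j})_j$ and $\hat b_t=b_t$, where
$$b_t=\sum_jX_{j,it}u_{i,j}'(\dot v_{t,j}-v_{t,j})\lesssim\eta\omega_{it}.\tag{A.3}$$
This gives $\dot u_i-u_i\lesssim\eta$ on $I_3$. ∎

### A.3 Proof of Theorem 3.3

Throughout, $i\in I_3$ and expectations are conditional on $\mathscr H_2$. Put $H_0=I$ and $H_j=O_{u,j}=I+O(\eta)$ for $j\in[p]$. We use two facts.

First, Assumptions 3 and 4 give, for $j\in[p]$ and $0\le k\le p$,
$$\mathbb E(\bar f_{it}e_{j,it}\mu_{k,it})=0,\qquad\mathbb E(\bar f_{it}e_{j,it}e_{k,it})=\mathbb E(\bar f_{it}e_{j,it}X_{k,it})=\gamma_{ij}1\{j=k\}.\tag{A.4}$$

Second, given $\mathscr H_2\vee\mathscr D_e$, the $a_{it}$ are centered, independent across rows and mixing within rows. Suppose $g_{it}\lesssim\eta\xi$ is measurable with respect to this $\sigma$-field. Then Lemma B.1(ii) shows that
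$$\text{all row and column averages of }g_{it}a_{it}\text{ are }O\big(\eta\xi\sqrt{\kappa_T+\kappa_N}\big)=O(\eta^2).\tag{A.5}$$

#### Proof of Statement (i)

Call a vector indexed by $i$ *linear* if it equals
$$c_i+\frac1T\sum_t\phi_{it}a_{it}+O(\delta_u),\tag{A.6}$$
where $c_i\lesssim\eta$ is $\mathscr H_2$-measurable and $\phi_{it}\lesssim\omega_{it}$ is an $\mathscr H_2$-measurable function of $e_{it}$. In the expansion that Lemma B.4 gives for (2.3), (A.5) lets us replace $\hat x$ by $x$. Hence $\dot u_i-u_i$ is linear.

In (2.4), the residual at $u_i+\beta$ is $\epsilon_{it}-\hat b_t-\hat x_t'\beta$. Here, with $b_t$ as in (A.3),
$$\hat x_t=(\hat e_{j,it}\dot v_{t,j})_j,\qquad\hat b_t=b_t+\sum_j\hat\mu_{j,it}(\dot u_{i,j}-u_{i,j})'\dot v_{t,j}.$$
By Theorem 3.2 and Lemma B.3, Lemma B.4 applies with
$$x_t=(e_{j,it}v_{t,j})_j,\qquad z_t=(\mu_{j,it}v_{t,j})_j,\qquad\hat\theta=\dot u_i-u_i,\qquad\delta=\eta^2.$$
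Using (A.5) again, we obtain $\hat u_i-u_i\lesssim\eta$ and, in the notation of that lemma,
$$J(\hat u_i-u_i)=\mathbb E_n(xa)-\bar{\mathbb E}(\bar fxb)-\bar{\mathbb E}(\bar fxz')(\dot u_i-u_i)+O(\delta_u).\tag{A.7}$$
In particular, $\hat u_i-u_i$ is linear.

Now read off block $j\in[p]$ using (A.4). The matrix $J$ is block diagonal with $j$-th block $\gamma_{ij}I$. Block row $j$ of $\bar{\mathbb E}(\bar fxz')$ vanishes. Block $j$ of $\bar{\mathbb E}(\bar fxb)$ equals
$$\frac{\gamma_{ij}}T\sum_tv_{t,j}(\dot v_{t,j}-v_{t,j})'u_{i,j}=\gamma_{ij}(I-H_j)u_{i,j}.$$
Therefore
$$\hat u_{i,j}-H_ju_{i,j}=\frac1{\gamma_{ij}T}\sum_te_{j,it}v_{t,j}a_{it}+O(\delta_u).\tag{A.8}$$
This is the expansion, and Lemma B.5 gives the normal limit. ∎

#### Proof of Statement (ii)

*Step 1: Removing the periods near $t$.* Let $D_i=(\hat u_{i,j}-H_ju_{i,j})_j\lesssim\eta$. This vector has the form (A.6), and by (A.8) we may take the slope blocks of $c_i$ to be zero.

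With $q\le C\ell$ from Lemma B.1(i), let $d_{it}^-$ and $d_{it}^+$ be the sums of $T^{-1}\phi_{is}a_{is}$ over $s\le t-q$ and over $s\ge t+q$, with each coordinate rounded to a multiple of $\eta^2$. Put $d_{it}=c_i+d_{it}^-+d_{it}^+$. Then
$$D_i-d_{it}\lesssim\delta_u,\qquad\mathbb E\|d_{it}\|^2\lesssim\eta^2,\qquad\mathbb Ed_{it,j}\lesssim\eta^2\quad(j\in[p]).\tag{A.9}$$
The first bound holds because the omitted terms total at most $Cq\xi/T\le C\eta^2$. The second follows from (B.1) below and $1/T\le\eta^2$. The third holds because the unrounded sums are centered.

Each $d_{it}^\pm$ is bounded by $C\xi$, so it takes at most a fixed power of $m$ values. By Lemma B.1(i), the law of $(d_{it}^-,(\epsilon_{it},e_{it}),d_{it}^+)$ is within $m^{-3}$ of the product of its marginals.

Rows are independent. By maximal coupling, each column of these triples therefore agrees, outside an event of probability $m^{-2}$, with a column that has the same marginals and independent components. There are at most $m$ columns, so w.p.a.1 all of them agree. In Step 2 we may thus treat $d_{it}$ as independent of $(\epsilon_{it},e_{it})$.

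*Step 2: The column regression.* Let $v_{t,j}^*=(H_j')^{-1}v_{t,j}=v_{t,j}+O(\eta)$, so that $(H_ju_{i,j})'v^*_{t,j}=u_{i,j}'v_{t,j}$. In (2.5), the residual at $v_t^*+\beta$ is $\epsilon_{it}-\hat b_i-\hat x_i'\beta$, where $\hat x_i=(\hat e_{j,it}\hat u_{i,j})_j$ and
$$\hat b_i=\sum_jX_{j,it}D_{i,j}'v_{t,j}^*+\sum_j\hat\mu_{j,it}\hat u_{i,j}'(\dot v_{t,j}-v_{t,j}^*).$$
By (A.9) and Lemma B.3, Lemma B.4 applies with $\delta=\delta_u$, $z_i=0$, $x_i=(e_{j,it}u_{i,j})_j$ and
$$b_i=\sum_jX_{j,it}d_{it,j}'v_{t,j}+\sum_j\mu_{j,it}u_{i,j}'(\dot v_{t,j}-v_{t,j}^*).$$
It gives
$$J(\hat v_t-v_t^*)=\mathbb E_n(\hat xa)-\bar{\mathbb E}(\bar fxb)+O(\delta_v).$$

Fix $j\in[p]$. By (A.4), $J$ is block diagonal with $j$-th block $\bar V_j$. By independence, (A.4) and (A.9), block $j$ of $\bar{\mathbb E}(\bar fxb)$ is
$$\frac1{N_3}\sum_i\gamma_{ij}u_{i,j}(\mathbb Ed_{it,j})'v_{t,j}\lesssim\eta^2.$$
Next,
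$$\hat x_{i,j}-x_{i,j}=\big[(\hat e_{j,it}-e_{j,it})u_{i,j}+e_{j,it}(H_j-I)u_{i,j}\big]+e_{j,it}d_{it,j}+O(\delta_u\omega_{it}).$$
Multiply by $a_{it}$ and average over $i$. The bracket contributes $O(\eta^2)$ by (A.5). The terms $e_{j,it}d_{it,j}a_{it}$ are independent and centered, are bounded by $C\xi^2$, and have second moments $O(\eta^2)$. By Lemma B.1(ii), they contribute $O(\eta\sqrt{\kappa_N}+\xi^2\kappa_N)=O(\eta^2)$. The last term contributes $O(\delta_u)$, since $\mathbb E_n\omega\lesssim1$. Hence
$$\hat v_{t,j}-v_{t,j}^*=\bar V_j^{-1}\frac1{N_3}\sum_ie_{j,it}u_{i,j}a_{it}+O(\delta_v).\tag{A.10}$$

Lemma B.5 gives the normal limit. By Lemma B.1(ii), the average in (A.10) is $O(\eta)$, and $\hat V_{v_j,t}-\bar V_j\lesssim\sqrt{\xi\kappa_N}+\xi^2\kappa_N\lesssim\eta$. Replacing $\bar V_j$ by $\hat V_{v_j,t}$ thus costs $O(\eta^2)$. ∎

### A.4 Proof of Proposition 3.4

Let $\tau=1/2$. Let the errors be i.i.d. $\mathcal N(0,1)$ and independent of the regressors, and put $f=(2\pi)^{-1/2}$. Unless stated otherwise, $N=T$ and all entries of $\Theta_0,\dots,\Theta_p$ and $\mu_1,\dots,\mu_p$ equal one. Each $O_j$ is then a sign.

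(i) Let $p=2$, and let the $e_{it}$ be i.i.d., bounded and centered, with a nonsingular, nondiagonal covariance matrix. Write $\Gamma=\Gamma_{it}$ and $O=\mathrm{diag}(O_1,O_2)$. Equation (A.7) did not use Assumption 4(iii). For distinct $i,i'\in I_3$, it shows that the slope part of $\hat u_i-\hat u_{i'}$ is
$$O\Gamma^{-1}Z+o_p(T^{-1/2}),\qquad Z=\frac1T\sum_t(e_{it}a_{it}-e_{i't}a_{i't}).$$
The expansion in Theorem 3.3(i) would give $O\,\mathrm{diag}(\Gamma)^{-1}Z+o_p(T^{-1/2})$, whatever $O_{u,j}$ is. These are incompatible, because $\sqrt TZ$ has a nondegenerate normal limit.

(ii) Let $p=1$, $T=\lceil N^{3/2}\rceil$ and $h=N^{-1/2}$, and let the $e_{it}$ be independent random signs. Let $\Theta_{1,it}=\theta_t$, with $\theta_t=1$ for $t\ge2$. Consider the design $P$ with $\theta_1=1$ and the design $Q$ with $\theta_1=1+h$. Given the regressors, the log likelihood ratio is normal with variance at most 4. So $P$ and $Q$ are mutually contiguous.

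Suppose the remainder is $o_p(N^{-3/4})$ in both designs. Since $O_{u,1}=O_1+O_p(\eta_N)$, in each design
$$\hat v_{1,1}/\hat v_{2,1}=\theta_1+Z_1(\theta_1)-Z_2(1)+o_p(N^{-3/4}),$$
where
$$Z_t(\theta)=\frac1{fN_3}\sum_{i\in I_3}e_{it}\big(\tfrac12-1\{Y_{it}\le1+\theta X_{1,it}\}\big).$$
These quantities are functions of the data. By contiguity both relations hold under $P$, so $Z_1(1)-Z_1(1+h)=h+o_p(N^{-3/4})$. That is,
$$\#\{i\in I_3:e_{i1}=1,\ 0<\epsilon_{i1}\le2h\}=fN_3h+o_p(N^{1/4}).$$
The count is binomial with variance of order $N^{1/2}$, which contradicts the central limit theorem. So the remainder bound fails under $P$ or under $Q$.

(iii) Let $p=1$ and $\mu_{1,it}=w_t$, with $w_1$ uniform on $\{1,2\}$ and $w_t=1$ for $t\ge2$. Let $e_{it}$ be $w_1$ times an independent random sign. Theorem 3.3 gives $\Sigma_{u_1,i}=(2fw_1)^{-2}$. The unconditional limit is a mixture of two centered normal laws with different variances. ∎

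## Appendix B. Some Technical Lemmas

In this appendix, *mixing* means having strong mixing coefficients at most $M\alpha^z$. We use Davydov's (1968) inequality. If $Z$ and $Z'$ have strong mixing coefficient $\alpha(Z,Z')$, then
$$|\mathrm{Cov}(Z,Z')|\le C\alpha(Z,Z')^{1/3}(\mathbb E|Z|^3)^{1/3}(\mathbb E|Z'|^3)^{1/3}.\tag{B.1}$$
In particular, a mixing sequence with bounded third moments has a covariance matrix of bounded operator norm.

**Lemma B.1.** *Fix $D>0$. Constants may depend on $D$.*

*(i) There is $q\le C\ell$ with the following property. Let $Z_1,\dots,Z_k$, $k\le m$, be functions of a mixing sequence on successive time intervals at least $q$ apart. Suppose all but at most one of them take at most $m^D$ values. Then their joint law is within $m^{-D}$ of the product of their marginals, in total variation.*

*(ii) Let $Z_1,\dots,Z_n$ be either mixing, with $n=T$ and $\kappa=\kappa_T$, or independent, with $n\asymp N$ and $\kappa=\kappa_N$. If $|Z_k|\le B$ and $n^{-1}\sum_k\mathbb EZ_k^2\le\sigma^2$, then with probability at least $1-m^{-D}$,*
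$$\Big|\frac1n\sum_k(Z_k-\mathbb EZ_k)\Big|\le C(\sigma\sqrt\kappa+B\kappa).$$

**Proof.** (i) Suppose $Z$ takes at most $m^D$ values and $W$ is arbitrary. On a set with sections $A_z$, the joint and product laws of $(W,Z)$ differ by at most
$$\sum_z|\mathbb P(W\in A_z,Z=z)-\mathbb P(W\in A_z)\mathbb P(Z=z)|\le m^D\alpha(W,Z).$$
Repeatedly split off a finitely valued variable from one end of the list. The total error is at most $m^{D+1}M\alpha^q$, which is below $m^{-D}$ for $q=\lceil C\ell\rceil$.

(ii) The independent case is Bernstein's inequality. In the mixing case, round $Z_k$ toward zero to a multiple of $B/T$, at a cost of $2B/T$. By (i), applied with a larger exponent, each residue class modulo $q$ may be treated as independent. Bernstein's inequality bounds the centered sum over class $s$ by $C(\sqrt{V_s\ell}+B\ell)$, where $V_s$ is the sum of the second moments in that class. Sum over $s$, using $\sum_s\sqrt{V_s}\le\sigma\sqrt{qT}$. ∎

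**Lemma B.2.** *Under Assumptions 1 and 3, the matrices $X_j\odot a$ $(0\le j\le p)$ and $E_j$ $(j\in[p])$ have operator norm $O(\sqrt N+\sqrt{T\log T})$.*

**Proof.** Given $\mathscr D$, the rows $A_i'$ of each matrix are independent and centered, with $\|A_i\|^2\le CT$. By (B.1), $\|\mathbb EA_iA_i'\|_{op}\le C$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) concerns independent positive semidefinite $T\times T$ matrices $Z_i$ of norm at most $B$. It gives
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{op}\ge x\Big)\le T2^{-x/B}\qquad\text{for }x\ge6\Big\|\sum_i\mathbb EZ_i\Big\|_{op}.$$
Take $Z_i=A_iA_i'$ and $x=C(N+T\log T)$. ∎

**Lemma B.3.** *Under Assumptions 1, 3 and 4(i), $\|\hat\mu_j-\mu_j\|_{\max}\lesssim\eta$.*

**Proof.** Drop $j$. The truncated singular value decomposition is also optimal in operator norm, so Lemma B.2 gives $\|\hat\mu-\mu\|_{op}\le2\|E\|_{op}\lesssim\eta\sqrt{NT}$. Hence, w.p.a.1, both matrices have rank $r$, with nonzero singular values of order $\sqrt{NT}$.

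For matrices of equal rank, Wedin (1973) shows that the pseudo-inverses satisfy
$$\|B^+-A^+\|_{op}\le3\|A^+\|_{op}\|B^+\|_{op}\|B-A\|_{op}.$$
Thus $\|\hat\mu^+-\mu^+\|_{op}\lesssim\eta/\sqrt{NT}$. The rows of $X$ have norm $O(\sqrt T)$, and by Lemma B.1(ii) its columns have norm $O(\sqrt N)$. The identities $\hat\mu=X\hat\mu^+X$ and $\mu^+=W(W'W)^{-1}(L'L)^{-1}L'$ now give
$$\hat\mu_{it}=X_{i\cdot}\,\mu^+X_{\cdot t}+O(\eta)=\big(l_i+(W'W)^{-1}W'E_{i\cdot}'\big)'\big(w_t+(L'L)^{-1}L'E_{\cdot t}\big)+O(\eta).$$
The vectors $l_i$ and $w_t$ are bounded, by Assumption 4(i) and the boundedness of $\mu$. By Lemma B.1(ii), both correction terms are $O(\eta)$. ∎

For the next lemma, take the subsample $I_2$ with $\mathscr H=\mathscr H_1$, or $I_3$ with $\mathscr H=\mathscr H_2$. Consider either all its rows, with $\kappa=\kappa_T$, or all its columns, with $\kappa=\kappa_N$. Index the cells of a row or column by $k\in[n]$, and write
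$$\mathbb E_ng=\frac1n\sum_kg_k,\qquad\bar{\mathbb E}g=\mathbb E(\mathbb E_ng\mid\mathscr H).$$
In the column case, cell $k$ may carry an auxiliary variable $d_k$. We then require all the $d_k$ and all the pairs $(\epsilon_k,e_k)$ of a column to be mutually independent given $\mathscr H$. The vectors below have fixed dimension.

**Lemma B.4.** *Suppose Assumptions 1 and 3 hold. Let $x_k,z_k,b_k$ be $\mathscr H$-measurable functions of $(e_k,d_k)$. Suppose that, on an event in $\mathscr H$ whose probability tends to one,*
$$\|x_k\|+\|z_k\|\le C\omega_k,\qquad\bar{\mathbb E}(\omega b^2)\le C\eta^2,\qquad J:=\bar{\mathbb E}(\bar fxx')\succeq cI.$$
*Let $\hat x_k,\hat b_k,\hat\theta$ be arbitrary random quantities such that, for some deterministic $\delta\in[0,\eta]$,*
$$\hat x_k-x_k\lesssim\eta\omega_k,\qquad\hat b_k-b_k-z_k'\hat\theta\lesssim\delta\omega_k,\qquad\hat\theta\lesssim\eta.$$
*Then every minimizer $\hat\beta$ of $\mathbb E_n\rho_\tau(\epsilon-\hat b-\hat x'\beta)$ satisfies $\hat\beta\lesssim\eta$ and*
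$$J\hat\beta=\mathbb E_n(\hat xa)-\bar{\mathbb E}(\bar fxb)-\bar{\mathbb E}(\bar fxz')\hat\theta+O\big(\delta+\eta^2+\sqrt{\eta\kappa}\big).\tag{B.2}$$

**Proof.** Put $\varrho=\eta^2+\sqrt{\eta\kappa}=o(\eta)$. Let $U$ denote the right side of (B.2) without its remainder. Lemma B.1(ii) gives $\mathbb E_n\omega\lesssim1$ and $\mathbb E_n(xa)\lesssim\eta$. Together with the Cauchy–Schwarz inequality, this yields $U\lesssim\eta$.

Write $\hat y_k=\hat b_k+\hat x_k'\beta$. The negative subgradients of the objective at $\beta$ are the vectors
$$S(\beta)=\mathbb E_n[\hat x(\tau-\chi)],\qquad1\{\epsilon_k<\hat y_k\}\le\chi_k\le1\{\epsilon_k\le\hat y_k\}.$$
Fix $A>0$. Below, $C_A$ may depend on $A$, while $C$ does not. We claim that w.p.a.1, for all $\|\beta\|\le A\eta$ and all such $\chi$,
$$\|S(\beta)-U+J\beta\|\le C\delta+C_A\varrho.\tag{B.3}$$

Take a deterministic $\eta^2$-net of $\{\|\beta\|\le A\eta,\ \|\theta\|\le C\eta\}$. Its size is polynomial in $m$. Let $\bar\delta=C\delta+C_A\eta^2$. For a net point $(\beta^\circ,\theta^\circ)$, put
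$$y_k=b_k+z_k'\theta^\circ+x_k'\beta^\circ,\qquad g_k=1\{\epsilon_k\le y_k\}-1\{\epsilon_k\le0\},\qquad h_k=1\{|\epsilon_k-y_k|\le\bar\delta\omega_k\}.$$
We have $\bar{\mathbb E}(\omega y^2)\le C_A\eta^2$. By (A.1), the Lipschitz property of $\bar F$, and $\bar{\mathbb E}\omega^3\le C$,
$$\|\bar{\mathbb E}(xg)-\bar{\mathbb E}(\bar fxy)\|\le C_A\eta^2,\qquad\bar{\mathbb E}(\omega^2|g|)\le C\bar{\mathbb E}(\omega^2|y|)\le C_A\eta,\qquad\bar{\mathbb E}(\omega^2h)\le C\bar\delta.$$
Apply Lemma B.1(ii), with $\sigma^2=C_A\eta$ and $B=C\xi$, to $xg$, $\omega|g|$ and $\omega h$. Simultaneously for all net points and all rows or columns, w.p.a.1,
$$\|\mathbb E_n(xg)-\bar{\mathbb E}(\bar fxy)\|\le C_A\varrho,\qquad\mathbb E_n(\omega|g|)\le C_A\eta,\qquad\mathbb E_n(\omega h)\le C\delta+C_A\varrho.$$

Now choose the net point nearest to $(\beta,\hat\theta)$. Then $|\hat y_k-y_k|\le\bar\delta\omega_k$, so $|(\tau-\chi_k)-(a_k-g_k)|\le h_k$. It follows that
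$$\|S(\beta)-\mathbb E_n(\hat xa)+\mathbb E_n(xg)\|\le C\eta\,\mathbb E_n(\omega|g|)+C\,\mathbb E_n(\omega h).$$
Also, $\bar{\mathbb E}(\bar fxy)$ is within $C\eta^2$ of $\bar{\mathbb E}(\bar fxb)+\bar{\mathbb E}(\bar fxz')\hat\theta+J\beta$. This proves (B.3).

On the sphere $\|\beta\|=A\eta$, (B.3) gives
$$\beta'S(\beta)\le A\eta(C\eta+C_A\varrho)-cA^2\eta^2,$$
which is eventually negative for a large fixed $A$. By convexity, the objective then increases strictly along every ray beyond the sphere. So every minimizer lies in the ball. At a minimizer, $S(\hat\beta)=0$ for some $\chi$, and (B.3) becomes (B.2). ∎

**Lemma B.5.** *Let $Z_1,\dots,Z_n$ be centered and either mixing or independent, with $\mathbb E|Z_k|^3\le C$. Put $S=n^{-1/2}\sum_kZ_k$. Then $\mathbb Ee^{\mathrm iS}-e^{-\mathrm{Var}(S)/2}\to0$, uniformly over such sequences.*

**Proof.** We use Bernstein's blocking method. Alternate blocks of length $b=\lfloor n^{1/5}\rfloor$ with gaps of length $\lceil\sqrt b\rceil$. By (B.1), the gaps contribute $o(1)$ to $S$ in $L^2$, and the covariances between distinct blocks contribute $o(1)$ to its variance. The covariance inequality for bounded variables shows that the characteristic function of the sum over blocks is within $Cn\alpha^{\sqrt b}\to0$ of the product of the blocks' characteristic functions. The third absolute moments of the normalized block sums total at most $Cb^2/\sqrt n\to0$. Expanding each factor to second order gives the result. ∎
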